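# Minimax Nonstationary Regret for Noisy Sparse Losses: Six-Point Bandit Feedback Is Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax nonstationary regret, up to logarithmic factors, for weakly quasi-convex losses that depend on $s$ unknown and changing coordinates of a high-dimensional vector. Each round provides $k$ values of a stochastic loss with gradient variance $\sigma^2$. Roy, Balasubramanian, Ghadimi and Mohapatra state a dimension-free bound of order $\sqrt{sT(1+V)}$ for this problem with $k=2$, where $V$ is the path length of the minimizers. We show that no algorithm attains this bound unless the noise is small, and we find how small. With $M=T/(s(1+V))$, the critical noise level is about $e^{-M}$ for two points, and $M^{-1}$, $M^{-1/2}$, $M^{-1/3}$, $M^{-1/4}$ for three, four, five and six points. No larger fixed number of points improves the rate at any noise level. For constant noise, the regret grows as $T^{3/4}$. The lower bounds use bounded affine losses. They are matched by a nonlinear gradient estimator combined with a layered mirror descent method.

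## 1 Introduction

Consider losses $f_t(x)=\mathbf E[F_t(x,\xi_t)]$, $t=1,\dots,T$, on a convex compact set $\mathcal X\subset\mathbb R^d$, with minimizers $x_t^*$ whose path length is at most $V$. Under $k$-point bandit feedback [2], the learner commits in each round to a decision $x_t$ and to $k$ query points. It then sees the values of one realization $F_t(\cdot,\xi_t)$ at those points. Its nonstationary regret is $\sum_t (f_t(x_t)-f_t(x_t^*))$.

Two points give regret $\mathrm{poly}(d)\sqrt{T(1+V)}$ for convex losses [4] and for some structured nonconvex losses [5, 1]. For general stochastic Lipschitz losses, polynomial dependence on $d$ is unavoidable at this rate, and a fixed number of extra points changes only constants [3].

The usual remedy is sparsity, which has been studied for a fixed objective in [6–9]. In the online setting, Carleton et al. [10] obtain $O(\sqrt T)$ static regret for convex losses with $s$-sparse gradients, using $O(s\log (dT))$ exact values per round. The closest work is that of Roy et al. [1]. Their Theorem 5.3 concerns stochastic losses whose means depend on $s$ coordinates, which may change between rounds. It states that two points give regret $O((1+\sigma^2)\sqrt{sT(1+V)})$. They leave lower bounds open.

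This paper finds the minimax rate in that model. Put
$$N=\frac{T}{1+V},\qquad M=\frac Ns,\qquad \omega_k(\sigma)=\begin{cases}1/\log(e/\sigma),&k=2,\\ \sigma^{k-2},&k\ge3.\end{cases}$$
For fixed $k$, a fixed quasi-convexity constant and $s\le N\le d$, the minimax regret is, up to powers of $\log(dT)$,
$$\Gamma_k\sqrt{sT(1+V)},\qquad \Gamma_k=\max\Big\{1,\ \big(M\omega_k(\sigma)\big)^{\frac1{k+2}},\ (M\sigma^4)^{\frac14}\Big\}.\tag{1}$$

The middle term is the cost of locating the relevant coordinates. If a perturbation touches only one of them, the $k-1$ finite differences point in a direction that labels it. About $\sigma^{-(k-2)}$ labels survive the noise. With two points only magnitudes are available, which leaves about $\log(1/\sigma)$ labels.

The last term arises because mean-zero noise can imitate relevant coordinates. For $k\ge6$ the middle term never exceeds the larger of the other two, so $\Gamma_k=\Gamma_6$.

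**Our Contributions.** The rates are collected in Table 1 in Section 6.

- **Lower bounds.** We prove that (1) is necessary (Theorem 3.1). In particular, Theorem 5.3 of [1] is false as stated, and changing the algorithm cannot repair it.
- **Upper bounds.** We attain (1) on every convex domain in the unit ball, without assuming sparse minimizers or sparse noise (Theorem 4.1).
- **The number of points.** For $s=1$, $V=0$ and $\sigma=T^{-1/4}$, the minimax exponents of $T$ for $k=2,\dots,6$ are $\frac34,\frac{13}{20},\frac7{12},\frac{15}{28},\frac12$. Thus six is the smallest number of points that matches every other fixed number at all noise levels.

### 1.1 Motivating Application

In simulation-based policy search, several parameter vectors can be evaluated with a common random seed. The expected cost of the current task may involve only a few parameters, while a single rollout is slightly sensitive to all of them. Formula (1) says how small this sensitivity must be, and how many rollouts should share a seed, for sparsity to be fully useful.

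## 2 Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean norm, $\mathbb B$ is its unit ball, and $\mathcal X\subset\mathbb B$ is convex and compact. We fix $k\ge2$ and assume $0<\sigma\le1$ and $M\ge1$. The following assumptions are those of [1, Theorem 5.3(b)], normalized.

**Assumption 2.1 (Oracle).** The laws of the independent random functions $F_t(\cdot,\xi_t)$ are fixed in advance. Almost surely, each function is $1$-Lipschitz and has an $L_G$-Lipschitz gradient. For all $x$,
$$\mathbf E\nabla F_t(x,\xi_t)=\nabla f_t(x),\qquad \mathbf E\|\nabla F_t(x,\xi_t)-\nabla f_t(x)\|^2\le\sigma^2.$$

**Assumption 2.2 (Functional sparsity).** Each $f_t$ depends on at most $s$ coordinates. These are unknown and may vary with $t$.

**Assumption 2.3 ($K$-weak quasi-convexity and path length).** There are minimizers $x_t^*$ of $f_t$ on $\mathcal X$ with $\sum_{t<T}\|x^*_{t+1}-x_t^*\|\le V$ and
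$$f_t(x)-f_t(x_t^*)\le K\langle\nabla f_t(x),x-x_t^*\rangle\quad\text{for all }x\in\mathcal X.$$

**Definition 2.1 (Expected nonstationary regret).** In round $t$, a $k$-point algorithm simultaneously chooses $x_t\in\mathcal X$ and $k$ points of $2\mathbb B$, and observes $F_t(\cdot,\xi_t)$ at those points. It may be randomized and knows $T,V,s,\sigma,L_G$. Its regret is
$$\mathfrak R=\mathbf E\sum_{t=1}^T\big(f_t(x_t)-f_t(x_t^*)\big).$$

Charging the query points, as in [1], does not affect the results. Our algorithm queries arbitrarily close to $x_t$. Our hard losses are affine, so the average loss of feasible queries is the loss at their mean.

We write $c_k,C_k$ for positive constants depending only on $k$. Note that $\sqrt{sT(1+V)}=T/\sqrt M$.

## 3 Nonstationary Regret Lower Bounds

**Theorem 3.1.** *Let $d\ge N$. There is a cube $\mathcal X\subset\mathbb B$ on which every $k$-point algorithm has, for some instance satisfying Assumptions 2.1–2.3,*
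$$\mathfrak R\ge \frac{c_k\,\Gamma_k\sqrt{sT(1+V)}}{\log^{k+1}(2T)}.$$
*Almost surely, each $F_t$ in this instance is affine, is bounded by $1$ on $2\mathbb B$, and satisfies $\|\nabla F_t-\nabla f_t\|\le\sigma$. The bound therefore holds for all $K\ge1$ and $L_G\ge0$.*

The proof uses two general lemmas and two constructions. For laws $P,Q$ with densities $p,q$, let
$$\rho(P,Q)=\int\frac{(p-q)_+^2}{p}.$$
For $b_j\ge0$, with the convention $0/0=0$, Cauchy–Schwarz gives
$$\frac{(\sum_ja_j)_+^2}{\sum_jb_j}\le\sum_j\frac{(a_j)_+^2}{b_j}.\tag{2}$$
In particular, $\rho$ is jointly convex.

Suppose $P=N(\mu,C)$ and $Q=N(\mu+C^{1/2}\delta,C)$ in dimension at most $k$, and put $z=C^{-1/2}(y-\mu)$. Then $q/p=\exp(\langle\delta,z\rangle-\|\delta\|^2/2)$, so $(1-q/p)_+\le\|\delta\|(1+\|z\|)$. Hence
$$(p-q)_+^2\le2\|\delta\|^2(1+\|z\|^2)p^2,\qquad \rho(P,Q)\le2(k+1)\|\delta\|^2.\tag{3}$$

The first lemma is a form of Assouad's method for adaptive protocols; compare [11]. Let $v^i$ denote $v$ with its $i$th sign reversed.

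**Lemma 3.1.** *Let $v$ be uniform on $\{\pm1\}^m$. In each round a learner chooses a design $Z$ from its history and receives a fresh sample from $P_{v,Z}$. Suppose that*
$$\sum_{i=1}^m\rho(P_{v,Z},P_{v^i,Z})\le\mathcal I\quad\text{for all }v,Z.\tag{4}$$
*Then the history $\mathcal H_n$ after $n$ rounds satisfies $\mathbf E\|\mathbf E[v\mid\mathcal H_n]\|^2\le4n\mathcal I$.*

**Proof.** Include the learner's randomness in $\mathcal H_0$. Fix $i$ and consider the martingale $w_t=\Pr(v_i=1\mid\mathcal H_t,v_{-i})$. Condition on $(\mathcal H_{t-1},v_{-i})$, write $w=w_{t-1}$, and let $P_\pm$ be the two possible laws of the next sample. By Bayes' rule,
$$\mathbf E(w_t-w)^2=\int\frac{w^2(1-w)^2(p_+-p_-)^2}{wp_++(1-w)p_-}\le w\rho(P_+,P_-)+(1-w)\rho(P_-,P_+).$$
The right side is the conditional expectation of $\rho(P_{v,Z},P_{v^i,Z})$. Summing over $t$ and $i$ gives $\sum_i\mathbf E\big(\mathbf E[v_i\mid\mathcal H_n,v_{-i}]^2\big)\le4n\mathcal I$. Jensen's inequality removes the conditioning on $v_{-i}$. ∎

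**Lemma 3.2.** *Let $D\in[1,M]$ be an integer, $m=sD$, and $\mathcal X=[-m^{-1/2},m^{-1/2}]^m\times\{0\}^{d-m}$. Suppose that for each $v\in\{\pm1\}^m$ there is a random pair $(g,F)$, with $g\in\mathbb R^m$ and $F$ affine, such that:*

1. *$\mathbf E[F(x)\mid g]=\langle g,x\rangle$, $\|\nabla F\|\le1$ and $\|\nabla F-g\|\le\sigma$;*
2. *$g$ has at most $s$ nonzero entries, $g_iv_i\ge0$ for all $i$, and $\mathbf Eg=\Delta v/\sqrt m$;*
3. *the law of $F$ is within total variation distance $1/(100T)$ of an "ideal" law whose $k$-point observations satisfy (4).*

*Then every algorithm has, on some admissible instance,*
$$\mathfrak R\ge\tfrac13T\Delta\vartheta,\qquad\text{where }\vartheta=\min\{1,D/(64M\mathcal I)\}.$$

**Proof.** Split the horizon into $1+\lfloor V/2\rfloor$ epochs of length at most $4N$, and draw an independent uniform $v$ for each epoch. Independently in each round, use a fresh pair $(g,F)$ with probability $\vartheta$, and $(0,0)$ otherwise.

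The adversary draws all the vectors $v$ and $g$ in advance. The remaining randomness of $F$ is the oracle noise. Thus $f_t=\langle g_t,\cdot\rangle$, and $x_t^*=-v/\sqrt m$ minimizes every loss in its epoch. Each change of epoch moves $x_t^*$ by at most $2$, so the instance is admissible.

The expected regret in round $t$ is $\vartheta\Delta(1+\mathbf E\langle v,x_t\rangle/\sqrt m)$. Under the ideal laws, convexity of $\rho$ gives (4) with constant $\vartheta\mathcal I\le m/(64N)$. Since $\|x_t\|\le1$, Lemma 3.1 yields $|\mathbf E\langle v,x_t\rangle|/\sqrt m\le1/2$. Returning to the actual laws changes this quantity by at most $2/100$. Sum over $t$ and fix an outcome of the adversary's draws that attains at least the average regret. ∎

In both constructions, $\beta=2\sqrt{\log(30T)}$. A *truncated Gaussian* is a standard Gaussian replaced by $0$ when its absolute value exceeds $\beta$. Each round uses at most $3T$ of them, so removing the truncation costs at most $1/(150T)$ in total variation.

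For a given design, $u_i\in\mathbb R^k$ lists the $i$th coordinates of the $k$ query points. Its entries are at most $2$ in absolute value.

### 3.1 Hiding the Location of the Support

Let $S$ be a uniform $s$-subset of $[m]$, and let $\gamma_i$ ($i\in S$) and $\zeta_0,\dots,\zeta_m$ be independent truncated Gaussians. Set
$$g=\frac1{8\beta\sqrt s}\sum_{i\in S}v_i(\beta+\gamma_i)e_i,\qquad F(x)=\langle g,x\rangle+\frac1{8\beta\sqrt s}\Big(\zeta_0+\frac\sigma{\sqrt D}\sum_{i=1}^m\zeta_ix_i\Big).$$
Then $\|g\|\le1/4$, $\|\nabla F-g\|\le\sigma/8$, and $|F|\le1$ on $2\mathbb B$. Conditions 1 and 2 of Lemma 3.2 hold with $\Delta=1/(8\sqrt D)$. The ideal law uses untruncated Gaussians.

**Lemma 3.3.** *The ideal law satisfies (4) with $\mathcal I=C_k\beta^2$. If $D\ge2$, then for every $R\ge1$ it also satisfies (4) with*
$$\mathcal I=\frac{k}{\sigma^2R^2}+\frac{C_k\beta^{k+2}}{D\,\omega_k(1/R)}.$$

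**Proof.** Multiply the observation by $8\beta\sqrt s$. Given $S$, it is Gaussian with mean and covariance
$$\mu_S=\beta\sum_{i\in S}v_iu_i,\qquad C_S=\Sigma+\sum_{i\in S}u_iu_i^\top,\qquad\text{where }\Sigma=\mathbf 1\mathbf 1^\top+\frac{\sigma^2}D\sum_{i=1}^mu_iu_i^\top.$$
We work on the range of $\Sigma$. It contains every $u_i$ and has dimension $k'\in[1,k]$.

Let $p_S$ be the density of this Gaussian, and let $p_S^i$ be the density with $v_i$ reversed. Put $z_S=C_S^{-1/2}(y-\mu_S)$ and $\lambda_{S,i}=u_i^\top C_S^{-1}u_i$. Then $\sum_{i\in S}\lambda_{S,i}\le k$. For $i\in S$, (3) gives
$$(p_S-p_S^i)_+^2\le8\beta^2\lambda_{S,i}(1+\|z_S\|^2)p_S^2,\tag{5}$$
while $p_S^i=p_S$ for $i\notin S$. Convexity of $\rho$ now gives the first claim.

*Strongly measured coordinates.* Let $E=\{i:u_i^\top\Sigma^{-1}u_i>R^2\}$. Since $\sum_iu_i^\top\Sigma^{-1}u_i\le kD/\sigma^2$, we have $|E|\le kD/(\sigma R)^2$. The quantity $\rho$ is at most the total variation distance, so each coordinate contributes at most $\Pr(i\in S)=1/D$ to (4). Hence $E$ contributes at most $k/(\sigma R)^2$.

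*The other coordinates.* Let $A$ range over the $(s-1)$-subsets of $[m]$, write $A+j=A\cup\{j\}$, and define
$$q_A=\frac1k\sum_{j\notin A}\lambda_{A+j,j}\,p_{A+j}.$$
Because $\sum_{j\in S}\lambda_{S,j}\le k$, the observation densities satisfy
$$p_v\ge\binom ms^{-1}\sum_Aq_A,\qquad p_v-p_{v^i}=\binom ms^{-1}\sum_{A\not\ni i}(p_{A+i}-p^i_{A+i}).$$
Apply (2) to the sums over $A$, then apply (5) and sum over $i\notin E$. The factor $\sum_i\lambda_{A+i,i}p_{A+i}\le kq_A$ cancels the denominator, leaving
$$\sum_{i\notin E}\rho(P_v,P_{v^i})\le8k\beta^2\binom ms^{-1}\sum_A\int\max_{i\notin A\cup E}(1+\|z_{A+i}\|^2)\,p_{A+i}\,dy.\tag{6}$$
Here $\binom m{s-1}/\binom ms=s/(m-s+1)\le2/D$. It remains to bound each integral, which is a weighted Shtarkov integral [12].

*The envelope.* Fix $A$ and change variables by $y\mapsto C_A^{-1/2}(y-\mu_A)$. The law $p_{A+i}$ becomes $N(\pm\beta w,I+ww^\top)$, where $w=C_A^{-1/2}u_i$ and $\|w\|\le R$.

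Take the direction of $C_A^{1/2}e_1$ as the first coordinate axis. The intercept noise ensures $(C_A)_{11}\ge1$, so $|w_1|=|u_{i,1}|/\sqrt{(C_A)_{11}}\le2$.

Let $Q_w(y)=y^\top(I+ww^\top)^{-1}y$ and $z=z_{A+i}$. Since $Q_w(w)\le1$, we have $Q_w(y)\le2\|z\|^2+2\beta^2$. As $\beta\ge1$, this gives
$$(1+\|z\|^2)e^{-\|z\|^2/2}\le2e^{-\|z\|^2/4}\le3e^{-Q_w(y)/(8\beta^2)}.$$
After rescaling $y$ by $\beta$, the integral in (6) is at most
$$3\beta^k\int\sup_w\,(1+\|w\|^2)^{-1/2}e^{-Q_w(y)/8}\,dy.$$
Now $Q_w(y)\ge\|y\|^2/(1+\|w\|^2)\ge\|y\|^2/(2R^2)$ and $Q_w(y)\ge y_1^2/(1+w_1^2)\ge y_1^2/5$. Use each of these three lower bounds on one third of the exponent. Since $\sup_{r\ge1}r^{-1}e^{-\|y\|^2/(24r^2)}\le C/(1+\|y\|)$, the integrand is at most
$$\frac{C}{1+\|y\|}\exp\Big(-\frac{\|y\|^2}{48R^2}-\frac{y_1^2}{120}\Big).$$
Its integral is $O(1)$ for $k'=1$, $O(\log(eR))$ for $k'=2$, and at most $C_kR^{k'-2}$ for $k'\ge3$. Each of these is at most $C_k/\omega_k(1/R)$. ∎

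### 3.2 Hiding the Support among Decoys

In the second construction, even seeing every large entry of the gradient reveals almost nothing.

**Lemma 3.4.** *The hypotheses of Lemma 3.2 can be met with $\Delta\ge c\,\sigma/(\sqrt D\log(2T))$ and $\mathcal I=C_k/D$, where $c>0$ is absolute, and with $|F|\le1$ on $2\mathbb B$.*

**Proof.** Split $[m]$ into $s$ groups of size $D$, and let $L=\lceil\log_2(300T^2)\rceil$. Independently in each group, draw:

- independent uniform indices $I_1,\dots,I_L$ from the group;
- independently of these, a uniform sign vector $a\in\{\pm1\}^L$, conditioned on having a positive entry.

Let $I^*$ be the index $I_l$ at the first position with $a_l=1$. Put $\kappa=1-L/(2^L-1)\in[0,1]$ and $H=2(L+\beta+1)$. With $\zeta$ a vector of $m$ independent truncated Gaussians, define
$$W=\sum_{\text{groups}}\sum_{l=1}^La_lv_{I_l}e_{I_l},\qquad g=\frac\sigma{H\sqrt s}\sum_{\text{groups}}v_{I^*}e_{I^*},$$
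$$F(x)=\frac\sigma{H\sqrt s}\Big\langle W+\frac{\kappa v}D+\frac\zeta{\sqrt D},\,x\Big\rangle.$$

In each group, $I^*$ is uniform and independent of $a$. The other indices are uniform and independent of $(a,I^*)$. Also $\mathbf E\sum_la_l=L/(2^L-1)$, so the signs attached to the other indices have expected sum $-\kappa$. Given $g$, the corresponding terms of $W$ therefore have mean $-\kappa v/D$, which cancels the drift term. Thus $\mathbf E[\nabla F\mid g]=g$.

The bounds $\|W\|\le L\sqrt s$, $\|v\|/D\le\sqrt s$ and $\|\zeta\|/\sqrt D\le\beta\sqrt s$ give $\|\nabla F\|\le\sigma/2$. Conditions 1 and 2 follow, with $\Delta=\sigma/(H\sqrt D)$.

For the ideal law, remove the truncation and the conditioning on $a$. This costs at most $1/(150T)+s2^{-L}\le1/(100T)$ in total variation. The law of $W$ now does not depend on $v$.

Given $W$, the rescaled observation is Gaussian with covariance $D^{-1}\sum_iu_iu_i^\top$. Reversing $v_i$ shifts its mean by $\pm2\kappa u_i/D$. On the range of the covariance, the whitened shifts satisfy $\sum_i\|\delta_i\|^2\le4k/D$. By (3) and convexity, (4) holds with $\mathcal I=8k(k+1)/D$. ∎

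**Proof of Theorem 3.1.** We apply Lemma 3.2 once for each term of $\Gamma_k$ and keep the best cube. In each case $m=sD\le N\le d$.

*The term $1$.* Use the first bound of Lemma 3.3 with $D=\lfloor M\rfloor$. This gives $\mathfrak R\ge c_kT/(\beta^2\sqrt M)$.

*The term $(M\sigma^4)^{1/4}$.* Use Lemma 3.4 with $D=\lfloor\sqrt M\rfloor$. Then $\vartheta\ge c_k$, so $\mathfrak R\ge c_kT\sigma M^{-1/4}/\log(2T)$.

*The term $\Gamma=(M\omega_k(\sigma))^{1/(k+2)}$.* The first case covers $\Gamma\le2$. Otherwise take $D=\lceil M/\Gamma^2\rceil$ and $R=\Gamma/\sigma$. Since $\Gamma^4\le M$, we have $4\le D\le M$. Also $(\sigma R)^{-2}\le D/M$. For $k\ge3$,
$$1/\omega_k(1/R)=(\Gamma/\sigma)^{k-2}=M/\Gamma^4\le D^2/M.$$
For $k=2$, the same upper bound holds with an extra factor $\log(e\Gamma)$, because $\log(e\Gamma/\sigma)\le\log(e\Gamma)\log(e/\sigma)$. Lemma 3.3 thus gives $\mathcal I\le C_k\log^{k+1}(2T)\,D/M$. Since $\Delta\ge\Gamma/(8\sqrt{2M})$, the claim follows. ∎

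**Remark 1.** For $s=1$, $V=0$, $\sigma=1$ and $d=T$, Theorem 3.1 gives $\tilde\Omega(T^{3/4})$, whereas [1, Theorem 5.3] asserts $O(\sqrt T)$. The algorithm of [1] is covered: on affine losses its difference quotient can be computed from two points of $2\mathbb B$, and its two-point regret equals $2\mathfrak R$.

The proof in [1] replaces the Gaussian perturbation by its restriction to the relevant coordinates. This preserves the mean of the gradient estimator but not its second moment, which is $d+2$ for $f(x)=x_1$.

## 4 Nonstationary Regret Upper Bounds

Since $\Gamma_k=\Gamma_6$ for $k\ge6$, we assume $k\le6$. Put
$$\Gamma=\Gamma_k,\qquad\varepsilon=\Gamma/\sqrt M\in[M^{-1/2},1],\qquad J=\lceil\log_2(2dT)\rceil.$$
In this section, $\lesssim$ hides a factor $CJ^C$ with $C$ absolute. The map $\operatorname{clip}_c$ truncates each coordinate to $[-c,c]$.

The algorithm splits its decision into layers of different magnitudes. Layers with small entries tolerate a more biased gradient estimate, but need a smaller variance per coordinate. For $0<\tau\le1$, let
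$$\mathcal Y_\tau=\{y:\|y\|_\infty\le\tau,\ \|y\|_1\le1/\tau\}.$$
The associated norm satisfies
$$\|z\|_{[\tau]}:=\max_{y\in\mathcal Y_\tau}\langle z,y\rangle\le\min\{\tau\|z\|_1,\ \|z\|,\ \|z\|_\infty/\tau\}.\tag{7}$$
Let $\tau_l=2^{-l}$, and let $L\ge1$ be minimal with $\tau_L\le\varepsilon/\sqrt s$. Define the convex compact set
$$\mathcal Y=\Big\{(y^1,\dots,y^L):\ y^l\in\mathcal Y_{\tau_l},\ \ \big\|x-\textstyle\sum_ly^l\big\|_\infty\le\tau_L\text{ for some }x\in\mathcal X\Big\}.$$
The regularizer, a variant of the hyperbolic entropy [14], is
$$\Phi(y)=\sum_{l,i}\phi_l(y_i^l),\qquad\phi_l'(z)=\tau_l\operatorname{sign}(z)\log(1+d|z|/\tau_l).$$
Its Bregman divergence is denoted $D_\Phi$.

> **Algorithm 1: Layered Bandit Mirror Descent**
>
> Set $\eta=1/(N\varepsilon)$ and choose $y_1\in\mathcal Y$. For $t=1,\dots,T$:
>
> 1. **Play** a point $x_t\in\mathcal X$ with $\|x_t-\sum_ly_t^l\|_\infty\le\tau_L$.
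> 2. **Sample** $l$ uniformly from $[L]$, and compute the estimate $\hat g$ of Lemma 4.1 at $x_t$ with $\tau=\tau_l$.
> 3. **Set** $\tilde g_t^l=\operatorname{clip}_{\tau_l/\eta}(L\hat g)$, and set the other layers of $\tilde g_t$ to zero.
> 4. **Update** $y_{t+1}=\arg\min_{y\in\mathcal Y}\{\eta\langle\tilde g_t,y\rangle+D_\Phi(y,y_t)\}$.

**Theorem 4.1.** *Under Assumptions 2.1–2.3, for every $d$ and every convex compact $\mathcal X\subset\mathbb B$, Algorithm 1 satisfies*
$$\mathfrak R\lesssim K\,\Gamma_k\sqrt{sT(1+V)}.$$

The proof rests on the following lemma, which is established in Section 4.1.

**Lemma 4.1.** *Let $\varepsilon/(2\sqrt s)\le\tau\le1/2$. From $k$ simultaneous queries arbitrarily close to $x$, one can compute $\hat g$ such that*
$$\|\mathbf E\hat g-\nabla f_t(x)\|_{[\tau]}\lesssim\varepsilon,\qquad\big\|(\mathbf E\hat g_i^2)_{i\le d}\big\|_{[\tau]}\lesssim\tau N\varepsilon^2.$$

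**Proof of Theorem 4.1.** Let $g_t=\nabla f_t(x_t)$ and
$$y_t^{*l}=\operatorname{clip}_{2\tau_l}(x_t^*)-\operatorname{clip}_{\tau_l}(x_t^*).$$
This vector has at most $\tau_l^{-2}$ nonzero entries, each of size at most $\tau_l$. Each entry is a $1$-Lipschitz function of the corresponding entry of $x_t^*$. The layers sum to $x_t^*-\operatorname{clip}_{\tau_L}(x_t^*)$. Hence $y_t^*\in\mathcal Y$ and
$$\tau_l\|y_{t+1}^{*l}-y_t^{*l}\|_1\le\sqrt2\,\|x_{t+1}^*-x_t^*\|.\tag{8}$$
Since $\|g_t\|_1\le\sqrt s$,
$$\langle g_t,x_t-x_t^*\rangle\le2\varepsilon+\sum_l\langle g_t,y_t^l-y_t^{*l}\rangle.$$
Let $\mathbf E_t$ denote expectation given the past. Lemma 4.1 and the inequality $|z-\operatorname{clip}_c(z)|\le z^2/c$ give
$$\|\mathbf E_t\tilde g_t^l-g_t\|_{[\tau_l]}\lesssim\varepsilon+\eta N\varepsilon^2=2\varepsilon.$$
By Assumption 2.3, it therefore suffices to prove $\mathbf E\sum_t\langle\tilde g_t,y_t-y_t^*\rangle\lesssim T\varepsilon$.

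The standard mirror descent inequality reads
$$\eta\langle\tilde g_t,y_t-y_t^*\rangle\le D_\Phi(y_t^*,y_t)-D_\Phi(y_t^*,y_{t+1})+D_{\Phi^*}\big(\nabla\Phi(y_t)-\eta\tilde g_t,\nabla\Phi(y_t)\big).$$
We have $(\phi_l^*)''(z)=e^{|z|/\tau_l}/d$, and $\eta\|\tilde g_t^l\|_\infty\le\tau_l$. The last term is thus at most
$$\frac{e\eta^2}2\sum_{l,i}\frac{|y^l_{t,i}|+\tau_l/d}{\tau_l}\,(\tilde g^l_{t,i})^2.$$
The vector $(|y_{t,i}^l|+\tau_l/d)_i$ lies in $2\mathcal Y_{\tau_l}$. By Lemma 4.1, the expectation of this term is $\lesssim\eta^2N\varepsilon^2=\eta\varepsilon$.

For $y,\bar y,y'\in\mathcal Y$, the bound $|\phi_l'|\le\tau_l\log(1+d)$ on $[-\tau_l,\tau_l]$ gives
$$|D_\Phi(y,y')-D_\Phi(\bar y,y')|\le2\log(1+d)\sum_l\tau_l\|y^l-\bar y^l\|_1.$$
Telescoping as in [15] and using (8), the remaining terms sum to $\lesssim1+V$. The total is $\lesssim(1+V)/\eta+T\varepsilon=2T\varepsilon$. ∎

### 4.1 The Gradient Estimator

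Let $G=\nabla F_t(x,\xi_t)$ and $g=\mathbf EG$. Let $S$ be the support of $g$, and put $r^2=\sum_{i\notin S}G_i^2$. Then
$$|S|\le s,\qquad r\le\|G\|\le1,\qquad\mathbf Er^2\le\sigma^2.$$
As in sparse recovery [13], we isolate a coordinate by subsampling and encode its index in the measurement. Collisions between coordinates create a bias, which we remove by Richardson extrapolation in the sampling rate.

A *probe* is specified by a base rate $p_0\le J^{-2}$ and a random pair $(u,\psi)$. Here $u$ has a symmetric law on the unit ball of $\mathbb R^{k-1}$, and $\psi:\mathbb R^{k-1}\to\mathbb R$. To run the probe, draw independent copies $(u_i,\psi_i)_{i\le d}$ and a uniform $j\in[J]$. Set $p=j^2p_0$ and draw independent $B_i\sim\mathrm{Bernoulli}(p)$. The output is
$$X_i=\frac{Jc_jB_i}{p}\,\psi_i(o),\qquad o=\sum_{l=1}^dB_lG_lu_l,\qquad c_j=\prod_{l\in[J]\setminus\{j\}}\frac{l^2}{l^2-j^2}.$$
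A direct computation gives $|c_j|=2(J!)^2/((J-j)!(J+j)!)\le2$.

The vector $o$ consists of $k-1$ directional derivatives. Finite differences with step $\nu$ compute it from $k$ values, with error at most $L_G\nu d/2$ per entry. Every estimator below is Lipschitz in $o$ with a known constant. We choose $\nu$ so small that each output entry changes by at most $2^{-J}$. Errors $\lesssim2^{-J}$ per entry do not affect Lemma 4.1, so we treat $o$ as exact.

For fixed $i$, write $w=\sum_{l\ne i}B_lG_lu_l$ and $\pi_i(p)=\mathbf E[\psi_i(G_iu_i+w)\mid G,p]$. Then $w$ is symmetric, $\mathbf E[\|w\|^2\mid G,p]\le p$, and
$$\mathbf E[X_i\mid G]=\sum_jc_j\pi_i(j^2p_0),\qquad\mathbf EX_i^2\lesssim\max_p\,\frac1p\,\mathbf E\big[\psi_i(G_iu_i+w)^2\mid p\big].\tag{9}$$

**Lemma 4.2.** *Suppose that $\psi\in C^{2J}$ and that its $j$th derivative has operator norm at most $6h^{-j}$ for $0\le j\le2J$. If $p_0(s+r^2/h^2)\le1/(4J^2)$, then*
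$$|\mathbf E[X_i\mid G]-\pi_i(0)|\le6\cdot2^{-J}.$$

**Proof.** Condition on $G$ and $(u_i,\psi_i)$. Define $\Delta_l\psi(y)=\mathbf E\psi(y+G_lu_l)-\psi(y)$. The expectation defining $\pi_i$ is affine in the sampling rate of each coordinate. Hence $\pi_i^{(J)}$ is a sum, over ordered tuples of distinct indices, of averages of $\Delta_{l_1}\cdots\Delta_{l_J}\psi_i$.

For $l\in S$, use $\|\Delta_l\psi\|_\infty\le2\|\psi\|_\infty$. For $l\notin S$, Taylor's formula and $\mathbf Eu_l=0$ give $\|\Delta_l\psi\|_\infty\le\frac12G_l^2\|\nabla^2\psi\|_\infty$. The operators $\Delta_l$ commute with differentiation, so on $[0,1]$,
$$|\pi_i^{(J)}|\le6\big(2s+r^2/(2h^2)\big)^J.$$
The $c_j$ are the Lagrange weights at $0$ for the nodes $j^2p_0$. The interpolation error is therefore at most $J!\,p_0^J\sup|\pi_i^{(J)}|\le6\cdot2^{-J}$. ∎

Let $\varphi$ be the indicator of $[-3/2,3/2]$ convolved with $2J+1$ centered uniform densities of width $1/(2J+1)$. It is even, takes values in $[0,1]$, equals $1$ on $[-1,1]$, and vanishes outside $[-2,2]$. Moreover, $|\varphi^{(j)}|\le(6J)^j$ for $j\le2J$.

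Put $\chi_\theta(y)=y\varphi(y/\theta)$. For $0<\theta\le1$ and $j\le 2J$,
$$|\chi_\theta(y)|\le\min\{|y|,2\theta\},\qquad|y-\chi_\theta(y)|\le y^2/\theta,\qquad|\chi_\theta^{(j)}|\le3\theta(6J/\theta)^j.$$

**Proof of Lemma 4.1.** Set
$$b=\frac{\varepsilon}{2\tau\sqrt s}\in[N^{-1/2},1],\qquad v_0=\frac{\Gamma^4}M,\qquad\Lambda=800J^4.$$
We have $N\varepsilon^2=s\Gamma^2$ and $\tau^2N\varepsilon^2=v_0/(4b^2)$. By (7), it suffices to prove the following two statements.

- **(B)** The bias is the sum of a vector of $\ell_1$ norm $\lesssim b\sqrt s$ and a vector of Euclidean norm $\lesssim\varepsilon$.
- **(V)** $\mathbf E\hat g_i^2\lesssim\alpha_i+v_0/b^2$, where $\alpha_i\ge0$ and $\sum_i\alpha_i\lesssim s\Gamma^2$.

The definition of $\Gamma$ gives $\sigma^4\le v_0$, or equivalently $\sigma^2/\Gamma\le\varepsilon$. It also gives $(\sigma/\Gamma)^{k-2}\le v_0$ when $k\ge3$, and $\omega_2(\sigma)\le v_0$ when $k=2$.

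**Case 1: $b\le\sigma^2$, or $k=2$ and $\sigma\ge2^{-J}$.** Here $1\lesssim v_0/b^2$. Take $\hat g=\langle G,u\rangle u$ with $u$ uniform on $\{\pm1\}^d$. It is unbiased and satisfies $\mathbf E\hat g_i^2\le1$.

**Case 2: $3\le k\le6$ and $b>\sigma^2$.** Let $a$ be the power of two with $a/2<\max\{b,\sigma^2/b\}\le a$. Then $\sigma\le a\le1$. Put
$$\theta_0=a/\sqrt s,\qquad\delta=\sigma/(\Gamma\sqrt b)\le1.$$
For $\theta\in\{\theta_0,2\theta_0,4\theta_0,\dots,s^{-1/2}\}$, let $\theta^+=2\theta$, except that $\theta^+=1$ for the last value. The function $\zeta_\theta=\chi_{\theta^+}-\chi_\theta$ vanishes on $[-\theta,\theta]$ and satisfies $|\zeta_\theta(y)|\le\min\{|y|,2\theta^+\}$. For $|y|\le1$,
$$\chi_{\theta_0}(y)+\sum_\theta\zeta_\theta(y)=y.$$

Let $O$ be a uniformly random orthogonal matrix of order $k-1$. Take $u=Oe_1$, and write $y=O^\top o$. We use the following probes.

- For each $\theta$, a *band probe* with $p_0=\theta^2/(\Lambda\Gamma^2)$ and
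$$\psi(o)=\zeta_\theta(y_1)\prod_{c=2}^{k-1}\varphi\Big(\frac{y_c}{\delta\theta}\Big).$$
- Only if $b<\sigma$, a *low probe* with $p_0=\theta_0^2/(\Lambda\Gamma^2)$ and $\psi(o)=\chi_{\theta_0}(y_1)$.

There are $O(J)$ probes. The estimator runs one of them, chosen uniformly, and multiplies its output by their number.

We will use the following observation twice. Suppose $|z|\le\theta/2$. If a band function $\psi_i$, or its derivative along $u_i$, is nonzero at $zu_i+w$, then
$$\|w\|\ge\theta/2\quad\text{and}\quad|(O_i^\top w)_c|\le2\delta\theta\ \text{ for }c=2,\dots,k-1.\tag{10}$$
Given $w$, the vector $O_i^\top w$ is uniform on a sphere. So (10) has conditional probability $O(\delta^{k-2})$.

*Bias.* Lemma 4.2 applies to the low probe for every $G$, with $h=\theta_0/(14J)$. It applies to a band probe, with $h=\delta\theta/(14J)$, on the event $\mathcal E=\{r^2\le\sigma^2/b\}$. Indeed, in both cases
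$$p_0(s+r^2/h^2)\le(1+196J^2)/\Lambda\le1/(4J^2).$$
The conditional means are then $\chi_{\theta_0}(G_i)$ and $\zeta_\theta(G_i)$ respectively, up to $6\cdot2^{-J}$.

Now consider a band probe outside $\mathcal E$. Since $\psi_i$ is odd, $\mathbf E\psi_i(w)=0$. Its derivative along $u_i$ is $\lesssim1$, so $|\pi_i(p)|\lesssim|G_i|$. When $|G_i|\le\theta/2$, observation (10) improves this to $|\pi_i(p)|\lesssim\delta|G_i|$, and also $\zeta_\theta(G_i)=0$. Thus the error vector $(\mathbf E[X_i\mid G]-\zeta_\theta(G_i))_i$ has:

- $\ell_1$ norm $\lesssim\sqrt s$ on $S$;
- $\ell_1$ norm $\lesssim r^2/\theta$ on the coordinates outside $S$ with $|G_i|>\theta/2$;
- Euclidean norm $\lesssim\delta r$ on the remaining coordinates.

We have $\Pr(\mathcal E^c)\le b$, $\sigma^2/\theta\le b\sqrt s$, and
$$\delta\,\mathbf E[r\mathbf 1_{\mathcal E^c}]\le\delta\sigma\sqrt b=\sigma^2/\Gamma\le\varepsilon.$$
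These errors are therefore allowed by (B), which proves (B) when $b<\sigma$.

When $b\ge\sigma$, we must also bound the omitted vector $(\mathbf E\chi_{\theta_0}(G_i))_i$. Here $a<2b$, so its $\ell_1$ norm on $S$ is at most $2s\theta_0\le4b\sqrt s$. For $i\notin S$ we have $\mathbf EG_i=0$, and hence
$$|\mathbf E\chi_{\theta_0}(G_i)|=|\mathbf E[G_i-\chi_{\theta_0}(G_i)]|\le\mathbf EG_i^2/\theta_0.$$
These terms sum to at most $\sigma^2/\theta_0\le b\sqrt s$. This proves (B).

*Second moments.* We use (9), starting with a band probe. If $|G_i|\le\theta/2$, then $|\psi_i|\le2\|w\|$ on the event (10), and $\psi_i=0$ otherwise. The contribution to $\mathbf EX_i^2$ is
$$\lesssim\delta^{k-2}=(\sigma/\Gamma)^{k-2}\,b^{-(k-2)/2}\le v_0/b^2,$$
where the last step uses $k\le6$.

If $|G_i|>\theta/2$, then $p\le\theta^2\le4G_i^2$. The conditional mean of $\psi_i^2$ is thus $O(\min\{G_i^2,(\theta^+)^2\})$, and the contribution is
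$$\lesssim\alpha_i:=\Gamma^2\theta^{-2}\,\mathbf E\min\{G_i^2,(\theta^+)^2\}.$$
For the last band, $\sum_i\alpha_i\le s\Gamma^2$. For the others, $\sum_i\alpha_i\le\Gamma^2(4s+\sigma^2/\theta^2)\le5s\Gamma^2$.

For the low probe,
$$\psi_i^2\le4\min\{\theta_0^2,G_i^2\}+4\min\{\theta_0^2,\|w\|^2\}.$$
The first term is handled as above. A coordinate of $S$ enters $w$ with probability at most $ps$, so
$$p^{-1}\mathbf E\min\{\theta_0^2,\|w\|^2\}\le s\theta_0^2+\sigma^2\le2a^2\le8\sigma^4/b^2\le8v_0/b^2.$$
Here we used $a<2\sigma^2/b$, which holds because $b<\sigma$. This proves (V).

**Case 3: $k=2$ and $\sigma<2^{-J}$.** Let $\ell=\frac12\log(1/\sigma)$ and $\theta=\min\{1,1/(b\sqrt s)\}$, so that $1\le s\theta^2\le b^{-2}$. Use a single probe with
$$u=\pm e^{-U},\qquad\psi(o)=\chi_\theta(o/u),\qquad p_0=1/(\Lambda s),$$
where $U$ is uniform on $[0,\ell]$ and the sign is fair and independent.

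Lemma 4.2 applies with $h=\theta\sqrt\sigma/(14J)$ whenever $r^2\le\sigma$. This fails with probability at most $\sigma<2^{-J}$, and always $|\mathbf E[X_i\mid G]|\le4J$. Hence $|\mathbf EX_i-\mathbf E\chi_\theta(G_i)|\lesssim2^{-J}$. The sum $\sum_i|G_i-\chi_\theta(G_i)|$ is zero if $\theta=1$, and at most $1/\theta=b\sqrt s$ otherwise. This proves (B).

For (V), use
$$\chi_\theta(G_i+w/u_i)^2\le4G_i^2+4(w/u_i)^2\,\mathbf 1\{|w/u_i|\le4\theta\}.$$
To see this when $|w/u_i|>4\theta$, note that the left side then vanishes unless $|G_i|\ge2\theta$. The first term contributes $\alpha_i=sG_i^2$ in expectation, and these sum to at most $s$.

For any fixed $w$, integrating over $U$ bounds the mean of the second term by $32\theta^2/\ell$. We use this when a coordinate of $S$ enters $w$, which has probability at most $ps$. Otherwise $w$ involves only coordinates outside $S$, and $u_i^2\ge\sigma$ bounds the expected contribution by $4p\sigma$. After division by $p$, the total is
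$$\lesssim s\theta^2/\ell+\sigma\lesssim\omega_2(\sigma)/b^2\le v_0/b^2.\qquad∎$$

**Remark 2.** The proof uses sparsity only through $\|\nabla f_t(x)\|_0\le s$. It bounds the linearized regret against any fixed comparator sequence of path length at most $V$.

For nonnegative monotone $\gamma$-weakly DR-submodular functions, Hassani et al. [16] prove
$$f(y)-(1+\gamma^{-2})f(x)\le\gamma^{-1}\langle\nabla f(x),y-x\rangle.$$
Suppose such rewards are defined near $\mathcal X$ and satisfy Assumptions 2.1 and 2.2 there. Then Algorithm 1 applied to $-f_t$ has $\frac{\gamma^2}{1+\gamma^2}$-regret $\lesssim\Gamma_k\sqrt{sT(1+V)}$. This gives a high-dimensional submodular bound of the kind requested in [1, Section 5.3].

## 5 Discussion

Theorems 3.1 and 4.1 determine the high-dimensional minimax regret for sparse stochastic losses jointly in $T$, $V$, $s$ and $\sigma$, for every fixed number of query points. The rate $\sqrt{sT(1+V)}$ requires exponentially small noise with two points and only polynomially small noise with three. The tolerance improves with each further point up to the sixth.

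The two bounds differ by logarithmic factors and by the factor $K$. Three settings are not covered: (i) lower bounds for $d<T/(1+V)$, (ii) queries chosen sequentially within a round, and (iii) adaptation to unknown $\sigma$ and $V$.

## 6 Summary of the Minimax Rates

| Points $k$ | Minimax regret divided by $\sqrt{sT(1+V)}$ | Largest $\sigma$ with $\Gamma_k=1$ | Regret for $s=1$, $V=0$, $\sigma=T^{-1/4}$ |
|---|---|---|---|
| 2 | $1+(M/\log(e/\sigma))^{1/4}$ | $e^{1-M}$ | $T^{3/4}$ |
| 3 | $1+(M\sigma)^{1/5}+\sigma M^{1/4}$ | $M^{-1}$ | $T^{13/20}$ |
| 4 | $1+(M\sigma^2)^{1/6}+\sigma M^{1/4}$ | $M^{-1/2}$ | $T^{7/12}$ |
| 5 | $1+(M\sigma^3)^{1/7}+\sigma M^{1/4}$ | $M^{-1/3}$ | $T^{15/28}$ |
| $\ge6$ | $1+\sigma M^{1/4}$ | $M^{-1/4}$ | $T^{1/2}$ |

**Table 1.** Rates up to logarithmic factors, for fixed $k$ and $K$, with $M=T/(s(1+V))\ge1$ and $d\ge T/(1+V)$.
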